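\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Reconciling Representation Change and Inference:\\
A Characterization of Similarity-Sensitive Entropy\\
for Positive Semidefinite Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The similarity-sensitive entropy $H_K$ of Leinster and Cobbold cannot increase under a change of representation that transports similarities, but it can increase under observation. We ask for an additive entropy that is monotone under both operations, lets an observation remove at most its Shannon entropy, and agrees with $H_K$ on positive semidefinite (PSD) spaces of constant typicality. For PSD kernels the entropic optimal transport cost from a law to itself meets these requirements. It is the only solution on finite spaces and for kernels bounded away from zero, and, under a continuity assumption, whenever $H_K$ is finite. On finite spaces a Lov\'asz-type program extends it to every similarity matrix. For stationary ergodic sources with a PSD kernel and finite $H_K$, we prove a Shannon--McMillan theorem: the rate of this entropy is both the growth rate of the least diverse typical set and the largest rate to which observation can raise $H_K$. The rate of $H_K$ itself need not exist.
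\end{abstract}

\section{Introduction}

A similarity kernel $K$ records how far one state can stand in for another. Leinster and Cobbold~\cite{lc} use it to define an entropy $H_K$, the mean negative logarithm of a state's expected similarity to a fresh draw. This is the usual similarity-sensitive replacement for Shannon entropy; see~\cite{leinster,lr}. Leinster~\cite[\S6.1]{leinster} raises the possibility of an information theory for sources with a metric, and Gallego-Posada et al.~\cite{gait} develop one that depends in part on a conjectured concavity of $H_K$.

Miller~\cite{miller} isolates two operations that such a theory must handle. In \emph{representation change}, a variable is replaced by an output whose pairs are at least as similar as the inputs behind them. In \emph{inference}, the kernel stays fixed and an observation turns the prior into a posterior. He proves that $H_K$ is always monotone under the first operation. Monotonicity under the second holds for Laplace kernels on the line, but he disproves the conjecture of~\cite{gait}, and he points out that transport can carry a kernel out of a concave class.

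One response is to look for more kernels on which $H_K$ is concave. This cannot give a class closed under forming sequences: among similarity matrices, only partition kernels remain concave in all tensor powers (Corollary~\ref{cor:partition}). We therefore keep the two operations and let the entropy vary. Is there an entropy compatible with both? If so, is it determined, and what does it count?

The answers involve the functional
\begin{equation}\label{eq:ot}
 S_K(X)=\min\bigl\{\,I(X;X')+\E[-\log K(X,X')]\;:\;X'\text{ has the law of }X\,\bigr\}.
\end{equation}
Up to normalization, this is the Sinkhorn entropy of Feydy et al.~\cite{feydy}, introduced in the study of regularized optimal transport. We prove three groups of results about it.
\begin{itemize}
\item \textbf{A characterization.} Four axioms (representation change, inference, independence and calibration) force the entropy of a PSD kernel to be $S_K$. This holds on finite spaces, and on standard Borel spaces when $\inf K>0$. One continuity assumption extends it to all PSD kernels with $H_K<\infty$ (Theorem~\ref{thm:unique}).
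\item \textbf{An extension to all similarity matrices.} On finite spaces the axioms can be satisfied for every kernel at once, so inference remains monotone after any representation change (Theorem~\ref{thm:theta}). Agreement with $H_K$ at all laws of constant typicality, on all powers of a matrix, is possible exactly when the matrix is PSD (Theorem~\ref{thm:psd}).
\item \textbf{A coding theorem and the size of the failure for $H_K$.} For an ergodic source with a PSD kernel and finite $H_K$, the rate of $S_K$ governs typical sets, with maximum diversity in place of cardinality. It is also the largest rate of conditional $K$-entropy that observations can produce (Theorem~\ref{thm:coding}). For PSD or metric kernels, conditioning can at most double $H_K$, and the factor two is sharp (Theorem~\ref{thm:two}).
\end{itemize}

All state spaces are standard Borel and all logarithms are natural. A similarity kernel is a symmetric measurable function with values in $[0,1]$ that equals $1$ on the diagonal. It is PSD if all its finite Gram matrices are. The symbols $H$ and $I$ without subscripts denote Shannon entropy and mutual information.

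\section{Admissible Entropies}

This section states the axioms and collects the properties of $S_K$ used later.

\subsection{Tasks and axioms}

A \emph{task} is a random variable $X$ with law $\mu$, together with a similarity kernel $K$ on its state space. Its typicality, $K$-entropy and mean similarity are
\[
 \tau(x)=\int K(x,x')\,d\mu(x'),\qquad
 H_K(X)=-\int\log\tau\,d\mu,\qquad
 Q_K(\mu)=\int\tau\,d\mu .
\]
Jensen's inequality gives $H_K(X)\ge-\log Q_K(\mu)\ge0$. For a functional $F$ of a kernel and a law, we write $F_K(X)=F_K(\mu)$ and $F_K(X\mid Y)=\E[F_K(\mu_{X\mid Y})]$. Pairs carry the kernel $(K\otimes L)((x,w),(x',w'))=K(x,x')L(w,w')$, and $X^n=(X_1,\dots,X_n)$ carries $K_n=K^{\otimes n}$.

We use two classes of tasks. The class $\mathcal P$ consists of those with a PSD kernel and $H_K(X)<\infty$. The class $\mathcal M$ consists of those with a finite state space and an arbitrary similarity matrix.

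\begin{definition}[Admissible entropy]
A real-valued functional $F$ on a class of tasks is \emph{admissible} if the following hold within that class.
\begin{enumerate}
\item[(A1)] \emph{Representation change.} If $L(Y,Y')\ge K(X,X')$ almost surely for independent copies $(X,Y)$ and $(X',Y')$, then $F_L(Y)\le F_K(X)$.
\item[(A2)] \emph{Inference.} If $Y$ takes finitely many values, then $0\le F_K(X)-F_K(X\mid Y)\le H(Y)$.
\item[(A3)] \emph{Independence.} If $X$ and $W$ are independent, then $F_{K\otimes L}(X,W)=F_K(X)+F_L(W)$.
\item[(A4)] \emph{Calibration.} If $K$ is PSD and $\tau(X)=t$ almost surely for a constant $t$, then $F_K(X)=-\log t$.
\end{enumerate}
\end{definition}

Axiom (A4) is the counterpart of assigning entropy $\log m$ to $m$ equally likely outcomes. When typicality is constant, the Leinster--Cobbold diversities of all orders equal $1/t$.

The functional $H_K$ satisfies (A1) by \cite[Thm.~3.1]{miller}, and (A3) and (A4) by definition. It satisfies the upper bound in (A2), because the prior typicality is at least $\Prob(Y=y)$ times the posterior typicality. Only the lower bound in (A2) fails.

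\subsection{The Sinkhorn entropy}

It is convenient to start from the dual form of \eqref{eq:ot}. A \emph{test function} is a positive measurable function that is bounded and bounded away from zero.

\begin{definition}[Sinkhorn entropy]
For any similarity kernel $K$, law $\mu$ and test function $u$, put
\[
 Z_\mu(u)=\iint K(x,x')u(x)u(x')\,d\mu(x)\,d\mu(x'),\qquad
 J_\mu(u)=2\int\log u\,d\mu-\log Z_\mu(u).
\]
Define $S_K(\mu)=\sup_u J_\mu(u)\in[0,\infty]$.
\end{definition}

\begin{proposition}[Comparison with $K$-entropy]\label{prop:compare}
Every task satisfies $H_K(\mu)\le S_K(\mu)$. If $H_K(\mu)<\infty$, equality holds if and only if $\tau(x)=\tau(x')$ for $(\mu\otimes\mu)$-almost every pair with $K(x,x')>0$.
\end{proposition}

\begin{proof}
For $R\ge1$ let $u_R=\min(\tau^{-1/2},R)$. The inequality $2ab\le a^2+b^2$ gives $Z_\mu(u_R)\le\int\tau u_R^2\,d\mu\le1$. These numbers increase to a limit $Z\le1$, and monotone convergence gives $S_K(\mu)\ge H_K(\mu)-\log Z$. If $H_K(\mu)<\infty$, then $\tau>0$ almost everywhere and
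\[
 1-Z=\tfrac12\iint K(x,x')\bigl(\tau(x)^{-1/2}-\tau(x')^{-1/2}\bigr)^2\,d\mu\,d\mu .
\]
So equality implies the stated condition. Conversely, under that condition the probability measure $\pi$ with density $K(x,x')/\tau(x)$ relative to $\mu\otimes\mu$ is symmetric, with both marginals $\mu$. Jensen's inequality gives
\[
 \log Z_\mu(u)=\log\int\tau(x)u(x)u(x')\,d\pi\ge-H_K(\mu)+2\int\log u\,d\mu ,
\]
so $J_\mu(u)\le H_K(\mu)$ for every $u$.
\end{proof}

\subsection{Potentials for PSD kernels}

Let $K$ be PSD, with reproducing kernel Hilbert space $\mathcal H$, and put
\[
 \mathcal B_K=\{h\in\mathcal H:\ h\ge0,\ \|h\|\le1\}.
\]
Every $h\in\mathcal H$ satisfies $|h|\le\|h\|$ pointwise and is measurable, being a uniform limit of finite combinations of sections of $K$. For a law $\nu$ and a bounded measurable $w$, the Riesz theorem shows that $k_w=\int K(\cdot,x')w(x')\,d\nu(x')$ belongs to $\mathcal H$, with
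\begin{equation}\label{eq:riesz}
 \langle k_w,h\rangle=\int hw\,d\nu,\qquad \|k_w\|^2=Z_\nu(w).
\end{equation}
We also use the standard fact that $h\otimes h'\in\mathcal B_{K\otimes L}$ when $h\in\mathcal B_K$ and $h'\in\mathcal B_L$~\cite{aronszajn}.

For $h\in\mathcal B_K$, \eqref{eq:riesz} and Cauchy--Schwarz give $Z_\nu(u)\ge(\int hu\,d\nu)^2$. Taking logarithms and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:weak}
 H_K(\nu)\le S_K(\nu)\le-2\int\log h\,d\nu
 \qquad\text{for every law $\nu$ and every $h\in\mathcal B_K$.}
\end{equation}
The next lemma shows that the last bound is attained. It needs neither a topology nor a lower bound on $K$.

\begin{lemma}[Existence of a potential]\label{lem:potential}
For each task in $\mathcal P$ there is a function $g\in\mathcal B_K$, called its \emph{potential}, such that
\begin{enumerate}
\item[(a)] $S_K(\mu)=-2\int\log g\,d\mu<\infty$;
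\item[(b)] $\int (h/g)\,d\mu\le1$ for every $h\in\mathcal B_K$;
\item[(c)] $g(x)=\int K(x,x')\,g(x')^{-1}\,d\mu(x')$ for every $x$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:potential}. By (c), the density $K(x,x')/(g(x)g(x'))$ defines a coupling $\pi$ of $\mu$ with itself. By (a), the objective in \eqref{eq:ot} at any such coupling $\pi'$ equals $S_K(\mu)+D_{\mathrm{KL}}(\pi'\|\pi)$. Thus the two descriptions of $S_K$ agree on $\mathcal P$.

Apply \eqref{eq:weak} to the posteriors with $h=g$, and to a joint law with $h$ the product of the two marginal potentials. For tasks $(X,K)$ and $(W,L)$ in $\mathcal P$, any observation $Y$, and any joint law of $(X,W)$, this gives
\begin{equation}\label{eq:consequences}
 H_K(X\mid Y)\le S_K(X),\qquad S_{K\otimes L}(X,W)\le S_K(X)+S_L(W).
\end{equation}
In particular, $\mathcal P$ is closed under conditioning on events of positive probability and under forming pairs.

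\section{Uniqueness for Positive Semidefinite Kernels}

\begin{theorem}[Characterization]\label{thm:unique}
The Sinkhorn entropy is admissible on $\mathcal P$. If $F$ is admissible on $\mathcal P$ and $(X,K)\in\mathcal P$, then
\[
 F_K(X)=S_K(X)
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] the state space is finite;
\item[(ii)] $\inf K>0$;
\item[(iii)] $F_{(1-\delta)K+\delta}(X)\to F_K(X)$ as $\delta\downarrow0$.
\end{enumerate}
Moreover, $S$ has the continuity property in (iii) on all of $\mathcal P$, so it is the only admissible entropy on $\mathcal P$ with that property.
\end{theorem}

\begin{proof}
\emph{Admissibility.} For (A1), let $v$ be a test function for $Y$ and set $u(x)=\E[v(Y)\mid X=x]$. By independence of the two copies,
\[
 \E[K(X,X')u(X)u(X')]=\E[K(X,X')v(Y)v(Y')]\le\E[L(Y,Y')v(Y)v(Y')].
\]
Also $\E\log u(X)\ge\E\log v(Y)$. Hence $S_K(X)\ge S_L(Y)$.

For (A2), write $\mu=\sum_yq_y\mu_y$ with $q_y=\Prob(Y=y)>0$. Averaging \eqref{eq:weak} over the posteriors, with $h=g$, gives $S_K(X\mid Y)\le S_K(X)$. Since $K\ge0$,
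\[
 \log Z_\mu(u)\ge\log\sum_yq_y^2Z_{\mu_y}(u)\ge\sum_yq_y\log Z_{\mu_y}(u)-H(Y).
\]
Therefore $J_\mu(u)\le S_K(X\mid Y)+H(Y)$ for every $u$.

For (A3), product test functions give one inequality and \eqref{eq:consequences} gives the other. Axiom (A4) follows from Proposition~\ref{prop:compare}.

\emph{Case (i).} Suppose there are $m$ states. Let $X^n$ consist of independent copies of $X$, and let $T$ be its empirical law, which takes at most $(n+1)^m$ values. Given $T$, the sequence is uniform on one orbit of the coordinate permutations. These preserve $K_n$, so the posterior typicality is constant on the orbit. Thus $F_{K_n}(X^n\mid T)=H_{K_n}(X^n\mid T)$ by (A4). Axioms (A2) and (A3) give
\begin{equation}\label{eq:types}
 0\le nF_K(X)-H_{K_n}(X^n\mid T)\le m\log(n+1).
\end{equation}
The same holds for $S$. Dividing by $n$ and letting $n\to\infty$ proves $F_K(X)=S_K(X)$.

\emph{Case (ii).} The empirical law may now carry infinite information, so we argue differently. We rescale the kernel to make its typicality constant, and show that the axioms determine the effect of the rescaling.

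Let $c=\inf K$. Since $g\le1$, Lemma~\ref{lem:potential}(c) gives $g\ge c$. Thus $r=c/g$ takes values in $[c,1]$. Let $U$ be uniform on $[0,1]$ and independent of $X$. Define
\[
 \widetilde K((x,t),(x',t'))=r(x)K(x,x')r(x')\qquad\text{for }(x,t)\ne(x',t'),
\]
with value $1$ on the diagonal. This is a PSD kernel plus a nonnegative diagonal, so it is a PSD similarity kernel. The diagonal is null under the law of two independent copies of $(X,U)$. By Lemma~\ref{lem:potential}(c), the typicality is $r(x)\,c\,g(x)=c^2$. Hence
\begin{equation}\label{eq:flat}
 F_{\widetilde K}(X,U)=-2\log c .
\end{equation}
Similarly, for $a\in(0,1]$, the similarity kernel $E_a$ on $[0,1]$ that equals $a$ off the diagonal is PSD and has $F_{E_a}(U)=-\log a$.

Let $V=(X_i,U_i)_{i\le n}$ consist of independent copies of $(X,U)$, and put
\[
 N=\Bigl\lfloor-\sum_{i=1}^n\log r(X_i)\Bigr\rfloor .
\]
This variable takes $O(n)$ values. Two independent draws from the law of $V$ given $N=k$ almost surely have $U_i\ne U_i'$ for all $i$, and then
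\[
 e^{-2k-2}K_n(X^n,X'^n)\le\widetilde K_n(V,V')\le e^{-2k}K_n(X^n,X'^n).
\]
The outer terms are the similarities of $(X^n,U_1)$ and $(X'^n,U_1')$ under $K_n\otimes E_a$, for $a=e^{-2k-2}$ and $a=e^{-2k}$. Given $N$, the variable $U_1$ is still uniform and independent of $X^n$. Two applications of (A1), followed by (A3), give
\[
 2k\le F_{\widetilde K_n}(V\mid N=k)-F_{K_n}(X^n\mid N=k)\le2k+2 .
\]
All kernels here are PSD and bounded away from zero, so all the tasks lie in $\mathcal P$. Average over $k$ and remove the conditioning by (A2). With (A3), this yields
\[
 nF_{\widetilde K}(X,U)-nF_K(X)=2\E N+O(\log n)=-2n\,\E\log r(X)+O(\log n).
\]
Divide by $n$ and use \eqref{eq:flat} to get $F_K(X)=-2\E\log g(X)=S_K(X)$.

\emph{Case (iii).} The kernels $(1-\delta)K+\delta$ are PSD and decrease to $K$ as $\delta\downarrow0$. For each test function, the corresponding values of $J_\mu(u)$ increase to the value for $K$. Interchanging two suprema gives $S_{(1-\delta)K+\delta}(X)\uparrow S_K(X)$. Now apply case (ii).
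\end{proof}

\section{Arbitrary Similarity Matrices}

Representation change does not preserve positive semidefiniteness. For instance, four distinguishable inputs can be sent through a channel to three outputs so that the first and last outputs share no input, while each shares one with the middle output. The smallest output kernel allowed by (A1) then has determinant $-1$. To alternate the two operations freely, we need an entropy on all of $\mathcal M$.

\subsection{An admissible extension}

\begin{definition}[Theta entropy]
For a similarity matrix $K$ on a finite set $\mathsf X$, let $\mathcal C_K$ be the set of vectors $h\ge0$ for which some symmetric matrix $M$, called a \emph{witness}, satisfies
\[
 M\succeq hh^\top,\qquad |M_{xx'}|\le K_{xx'}\quad\text{for all }x,x'.
\]
For a probability vector $p$, define
\[
 \Theta_K(p)=\min_{h\in\mathcal C_K}\ -2\sum_{x:\,p_x>0}p_x\log h_x .
\]
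\end{definition}

The set $\mathcal C_K$ is compact and convex. It contains a positive vector, witnessed by the identity matrix, so the minimum is finite and attained. This quantity is Dalai's weighted version~\cite{dalai} of the functions of Lov\'asz~\cite{lovasz} and Marton~\cite{marton}, which he uses to bound the minimum distance of codes.

\begin{lemma}[Dual certificate]\label{lem:dual}
Let $g$ attain $\Theta_K(p)$. Put $w_x=p_x/g_x$ if $p_x>0$, and $w_x=0$ otherwise. There is a matrix $B\succeq ww^\top$ with $\sum_{x,x'}K_{xx'}|B_{xx'}|\le1$.
\end{lemma}

\begin{proof}
First-order optimality gives $w\cdot h\le1$ for all $h\in\mathcal C_K$. Let $M\succeq0$ satisfy $|M|\le K$ entrywise and $w^\top Mw>0$. The vector $h=Mw/\sqrt{w^\top Mw}$ satisfies $M\succeq hh^\top$ by Cauchy--Schwarz. Conjugating by a diagonal matrix of signs shows that $|h|\in\mathcal C_K$. Hence $\sqrt{w^\top Mw}=w\cdot h\le w\cdot|h|\le1$.

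The convex set $\{|M|\le K\}$ contains the identity, which is positive definite. Lagrange duality for the constraint $M\succeq0$ therefore holds with an attained minimum:
\[
 1\ge\max_{M\succeq0,\ |M|\le K}\langle ww^\top,M\rangle
 =\min_{P\succeq0}\ \max_{|M|\le K}\langle ww^\top+P,M\rangle
 =\min_{B\succeq ww^\top}\sum_{x,x'}K_{xx'}|B_{xx'}| .\qedhere
\]
\end{proof}

\begin{theorem}[Both operations for every similarity matrix]\label{thm:theta}
The functional $\Theta$ is admissible on $\mathcal M$. For variables with finitely many states it also satisfies
\[
 0\le\Theta_K(X)-\Theta_K(X\mid Y)\le I(X;Y),\qquad
 \Theta_{K\otimes L}(X,W)\le\Theta_K(X)+\Theta_L(W).
\]
We have $H_K\le S_K\le\Theta_K$. If $K$ is PSD, then $\Theta_K$ and every other admissible entropy on $\mathcal M$ equal $S_K$.
\end{theorem}

\begin{proof}
Let $g$ attain $\Theta_K(X)$, with witness $M$.

\emph{Representation change.} For each output $y$ of positive probability, choose $\sigma(y)$ to maximize $g_x$ among the $x$ with $\Prob(X=x,Y=y)>0$. Put $h_y=g_{\sigma(y)}$ and $M'_{yy'}=M_{\sigma(y)\sigma(y')}$, with zeros at the other outputs. Then $M'\succeq hh^\top$, and the transport condition gives $|M'|\le L$. Since $h_Y\ge g_X$ almost surely, (A1) follows.

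\emph{Inference.} The vector $g$ is feasible for every posterior, so $\Theta_K(X\mid Y)\le\Theta_K(X)$. For the other bound, let $q_y=\Prob(Y=y)>0$, and let $g^y$ be optimal for the posterior at $y$, with witness $M^y$. Let $D_y$ be diagonal with entries $\sqrt{P(y\mid x)}$, taken to be zero when $p_x=0$. Set
\[
 \overline M=\sum_yD_yM^yD_y,\qquad h=\sum_y\sqrt{q_y}\,D_yg^y .
\]
Cauchy--Schwarz gives both $|\overline M|\le K$ and $\overline M\succeq\sum_y(D_yg^y)(D_yg^y)^\top\succeq hh^\top$. For $p_x>0$, Jensen's inequality gives
\[
 \log h_x\ge\sum_{y:\,P(y\mid x)>0}P(y\mid x)\Bigl(\log g^y_x-\tfrac12\log\frac{P(y\mid x)}{q_y}\Bigr).
\]
Averaging over $x$ gives $\Theta_K(X)\le\Theta_K(X\mid Y)+I(X;Y)$. As $I(X;Y)\le H(Y)$, this proves (A2).

\emph{Independence.} Let $g'$ attain $\Theta_L(W)$. The tensor product of the witnesses shows that $g\otimes g'\in\mathcal C_{K\otimes L}$, which proves subadditivity for every joint law. Now let $X,W$ be independent, and take $(w,B)$ and $(w',B')$ from Lemma~\ref{lem:dual}. For any $h\in\mathcal C_{K\otimes L}$ with witness $M''$,
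\[
 \bigl((w\otimes w')\cdot h\bigr)^2\le\langle B\otimes B',M''\rangle\le1 .
\]
This says $\E[h_{XW}/(g_Xg'_W)]\le1$. Jensen's inequality gives $-2\E\log h_{XW}\ge\Theta_K(X)+\Theta_L(W)$, proving (A3).

\emph{Comparison and calibration.} For a test function $u$ and $v_x=p_xu_x$, we have $Z_p(u)=v^\top Kv\ge v^\top Mv\ge(v\cdot g)^2$. As in \eqref{eq:weak}, this gives $S_K\le\Theta_K$. If $K$ is PSD, every $h\in\mathcal B_K$ satisfies $K\succeq hh^\top$ and so lies in $\mathcal C_K$. Lemma~\ref{lem:potential} then gives $\Theta_K=S_K$, and (A4) follows. Finally, the proof of Theorem~\ref{thm:unique}(i) uses only finite PSD tasks, so it applies to any admissible entropy on $\mathcal M$.
\end{proof}

\subsection{Calibration boundaries}

The restriction to PSD kernels in (A4) cannot be dropped. The following example adapts Lov\'asz's calculation for the pentagon~\cite{lovasz}.

\begin{example}[Five states on a cycle]
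Let $X$ be uniform on $\mathbb Z/5$. Let $K(x,x')=1$ if $x-x'\in\{0,\pm1\}$, and $0$ otherwise. The typicality is constant and $H_K(X)=\log(5/3)$. However, every admissible entropy on $\mathcal M$ has $F_K(X)=\log\sqrt5$.

To see this, for $j=1,2$ let $M^j$ have unit diagonal, entries $(\sqrt5-1)/2$ at differences $\pm j$, and zeros elsewhere. Both matrices are PSD with typicality $1/\sqrt5$. Since $M^1\le K$, (A1) and (A4) give $F_K(X)\le\log\sqrt5$. Now let $W$ be an independent uniform variable with kernel $M^2$. Given $X-W$, the pair $(X,W)$ is uniform on five states with pairwise similarity zero, so it has entropy $\log5$. Axioms (A2) and (A3) give $F_K(X)+\log\sqrt5\ge\log5$.
\end{example}

The same obstruction occurs for every matrix that is not PSD.

\begin{theorem}[Positive semidefiniteness is necessary]\label{thm:psd}
For a similarity matrix $K$ on a finite set $\mathsf X$, the following are equivalent.
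\begin{enumerate}
\item[(i)] $K$ is PSD.
\item[(ii)] Some real-valued functional $F$ on the laws on the spaces $(\mathsf X^n,K_n)$, $n\ge1$, satisfies (A2) and (A3) and equals $H_{K_n}$ whenever the typicality is almost surely constant.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
If $K$ is PSD, take $F=S$. Conversely, \eqref{eq:types} forces $F_K=S_K$ on the open simplex, whether or not $K$ is PSD. Concavity of $S_K$ then shows that $K$ dominates a rank-one PSD matrix. Appendix~\ref{app:psd} contains the full proof.
\end{proof}

\begin{corollary}[Concavity of $H_K$ in all powers]\label{cor:partition}
For a similarity matrix $K$, the functional $H_{K_n}$ is concave for every $n$ if and only if $K$ is a partition kernel, that is, the indicator of an equivalence relation.
\end{corollary}

\begin{proof}
Powers of a partition kernel are partition kernels, and their entropy is the Shannon entropy of the equivalence class, which is concave. Conversely, concavity in all powers makes the $K$-entropy a functional as in Theorem~\ref{thm:psd}(ii). Hence $K$ is PSD, and \eqref{eq:types} gives $H_K=S_K$ for every law. By Proposition~\ref{prop:compare}, states of positive probability and positive similarity always have equal typicality. The law $(1/3,2/3)$ on two states then forces their similarity to be $0$ or $1$. If $K_{xy}=K_{yz}=1$ and $K_{xz}=0$, the uniform law on $\{x,y,z\}$ has $\tau(x)=2/3$ and $\tau(y)=1$, a contradiction.
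\end{proof}

\section{Conditional $K$-Entropy and Source Coding}

We now use $S_K$ to determine how far an observation can raise the original entropy $H_K$.

\subsection{A sharp bound for one observation}

A kernel satisfies the multiplicative triangle inequality (MTI) if $K(x,x')\ge K(x,z)K(z,x')$ for all $x,x',z$. This includes $K=e^{-d}$ for any metric $d$.

\begin{theorem}[Conditioning at most doubles $K$-entropy]\label{thm:two}
Suppose $H_K(X)<\infty$, and $K$ is PSD or satisfies MTI. Then every observation $Y$ satisfies
\[
 H_K(X\mid Y)\le2H_K(X).
\]
Also $S_K(X)\le2H_K(X)$, and $\Theta_K(X)\le2H_K(X)$ if the state space is finite. The constant $2$ is optimal even for binary $Y$ and matrices that are both PSD and MTI.
\end{theorem}

\begin{proof}
Let $\tau$ be the prior typicality. We claim that every law $\nu$ satisfies
\begin{equation}\label{eq:two}
 H_K(\nu)\le S_K(\nu)\le-2\int\log\tau\,d\nu .
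\end{equation}
If $K$ is PSD, then $\|\tau\|^2=Q_K(\mu)\le1$ by \eqref{eq:riesz}, so \eqref{eq:weak} applies. If $K$ satisfies MTI, define $\psi_x=K(x,\cdot)^{3/2}/\sqrt{\tau(x)}\in L^2(\mu)$, with $\psi_x=0$ when $\tau(x)=0$. MTI and Cauchy--Schwarz give $0\le\langle\psi_x,\psi_{x'}\rangle\le K(x,x')$, and Jensen's inequality gives $\langle\psi_x,1\rangle\ge\tau(x)$. Thus
\[
 Z_\nu(u)\ge\int\Bigl(\int\psi_x(z)u(x)\,d\nu(x)\Bigr)^2d\mu(z)\ge\Bigl(\int\tau u\,d\nu\Bigr)^2,
\]
and \eqref{eq:two} follows as \eqref{eq:weak} did. Averaging \eqref{eq:two} over the posteriors, or taking $\nu=\mu$, gives the first two bounds. On a finite space, $\Theta_K=S_K$ in the PSD case. In the MTI case, the Gram matrix of the $\psi_x$ is a witness for $h_x=\langle\psi_x,1\rangle\ge\tau(x)$.

For sharpness we use a star, as in the counterexample of \cite[App.~E]{miller}. Take a center and $m$ leaves, put $a=m^{-1/2}$, and let the similarity be $a$ between the center and a leaf and $a^2$ between distinct leaves. This matrix satisfies MTI. It is the Gram matrix of $e_0$ and the vectors $ae_0+\sqrt{1-a^2}\,e_i$, for orthonormal $e_0,\dots,e_m$. Give the center mass $\varepsilon$, spread the rest evenly, and let $Y$ indicate the center. Prior typicalities are at least $\varepsilon a$. Conditional on being at a leaf, the typicality is at most $2/m$. Hence
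\[
 \frac{H_K(X\mid Y)}{H_K(X)}\ge\frac{(1-\varepsilon)\log(m/2)}{\frac12\log m+\log(1/\varepsilon)} .
\]
Let $m\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{A Shannon--McMillan theorem}

Shannon's entropy rate is the growth rate of the smallest set of sequences carrying most of the probability. With similarities, a natural measure of the size of a measurable set $A$ of sequences is its \emph{maximum diversity}~\cite{lm,lr},
\[
 D_n(A)=\sup\{\,1/Q_{K_n}(\nu):\ \nu(A)=1\,\}.
\]
For the identity kernel on a finite alphabet this is the cardinality of $A$.

\begin{theorem}[Typical sets and the largest conditional entropy]\label{thm:coding}
Let $X_1,X_2,\dots$ be stationary and ergodic, let $K$ be PSD, and suppose $H_K(X_1)<\infty$. The limit $s=\lim_n n^{-1}S_{K_n}(X^n)$ exists and is finite. It has the following two descriptions.
\begin{enumerate}
\item[(i)] For every $\varepsilon\in(0,1)$,
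\[
 \lim_{n\to\infty}\frac1n\log\inf\{D_n(A):\ \Prob(X^n\in A)\ge1-\varepsilon\}=s .
\]
\item[(ii)] Taking the supremum over all observations $Y$,
\[
 \lim_{n\to\infty}\frac1n\sup_YH_{K_n}(X^n\mid Y)=s .
\]
This limit is attained by the indicators of events whose probabilities tend to one.
\end{enumerate}
If the $X_i$ are independent, then $s=S_K(X_1)$.
\end{theorem}

\begin{proof}
Write $s_n=S_{K_n}(X^n)$. By \eqref{eq:consequences} and stationarity, $(s_n)$ is finite and subadditive, so $s_n/n\to s=\inf_ks_k/k$. The independent case follows from (A3). Let $g_n$ be the potential of $X^n$, and put
\[
 \xi_n=-\frac2n\log g_n(X^n),\qquad\text{so that}\qquad \E\xi_n=s_n/n .
\]

We first show that $\xi_n\to s$ in $L^1$. Fix $k$ and take $n\ge2k$. For $0\le j<k$, cut the sequence into as many consecutive blocks of length $k$ as possible, starting after position $j$. Let $h_j$ be the product of $g_k$ over these blocks and of $g_1$ over the fewer than $2k$ remaining positions. Then $h_j\in\mathcal B_{K_n}$, so Lemma~\ref{lem:potential}(b) gives $\E\log^+(h_j/g_n)\le1$, with all functions evaluated at $X^n$. Average the inequalities
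\[
 \xi_n\le-\frac2n\log h_j+\frac2n\log^+\frac{h_j}{g_n}
\]
over $j$. Every window of length $k$ is a block for exactly one $j$, so
\[
 \xi_n\le\frac1n\sum_{i=0}^{n-k}\Bigl(-\frac2k\log g_k(X_{i+1},\dots,X_{i+k})\Bigr)+R_n,
 \qquad R_n\ge0,\quad \E R_n\le\frac{2ks_1+2}{n}.
\]
By the ergodic theorem, the first term tends to $s_k/k$ in $L^1$. Hence $\limsup_n\E(\xi_n-s)^+\le s_k/k-s$ for every $k$, and this limit superior is zero. Together with $\E\xi_n\to s$, this proves the claim.

Choose $\delta_n\to0$ so that the sets $A_n=\{x:|-\frac2n\log g_n(x)-s|\le\delta_n\}$ have probability tending to one. For any law $\nu$ on $A_n$, \eqref{eq:riesz} gives $Q_{K_n}(\nu)\ge(\int g_n\,d\nu)^2\ge e^{-n(s+\delta_n)}$. So $\log D_n(A_n)\le n(s+\delta_n)$, which is the upper bound in (i). The upper bound in (ii) is \eqref{eq:consequences}.

For the lower bounds, let $\mu_n$ be the law of $X^n$. Let $B\subseteq A_n$ have positive probability, and let $\nu_B$ be $\mu_n$ conditioned on $B$. By Lemma~\ref{lem:potential}(c),
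\[
 1=\iint\frac{K_n(x,x')}{g_n(x)g_n(x')}\,d\mu_n\,d\mu_n\ge e^{n(s-\delta_n)}\mu_n(B)^2\,Q_{K_n}(\nu_B).
\]
Therefore
\[
 H_{K_n}(\nu_B)\ge-\log Q_{K_n}(\nu_B)\ge n(s-\delta_n)+2\log\mu_n(B).
\]
For (i), take $B=A\cap A_n$, whose probability is at least $1-\varepsilon-o(1)$ uniformly in $A$. For (ii), take $B=A_n$ and $Y=\mathbf 1\{X^n\in A_n\}$. The other posterior has nonnegative entropy, so $H_{K_n}(X^n\mid Y)\ge\mu_n(A_n)H_{K_n}(\nu_{A_n})\ge ns-o(n)$.
\end{proof}

For an independent source, one bit can thus raise the $K$-entropy of $n$ symbols by $n(S_K(X_1)-H_K(X_1))+o(n)$, and no observation can do more. By Proposition~\ref{prop:compare}, the coefficient is positive whenever $K>0$ and the typicality is not almost surely constant. This includes two-state kernels and Laplace kernels on the line, for which $H_K$ is concave on a single symbol.

\section{Discussion and Future Directions}

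\subsection{Interpretation and Related Work}

\paragraph*{Why the two entropies differ.}
The typicality of a long sequence can be dominated by its similarity to sequences that almost never occur. Learning that the source produced an ordinary sequence removes those contributions, so $H_K$ rises. In \eqref{eq:ot} the comparison variable $X'$ must have the source law, which excludes them from the start. The same sensitivity can prevent $n^{-1}H_{K_n}(X^n)$ from converging for an ergodic binary source (Appendix~\ref{app:rate}).

\paragraph*{Entropic optimal transport.}
Feydy et al.~\cite[Def.~1, Props.~3--4]{feydy} define the Sinkhorn negentropy, give a symmetric variational formula, and prove convexity on compact metric spaces with a Lipschitz cost and a positive universal kernel. The functional and its concavity are theirs. Lemma~\ref{lem:potential} provides the corresponding duality for measurable kernels. Our contributions concerning $S_K$ are the characterization, the necessity of positive semidefiniteness, the ergodic coding theorem, and the exact relation to conditional $K$-entropy.

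\paragraph*{Zero-error information theory.}
Dalai~\cite{dalai13,dalai} introduced the weighted theta functions and related them to expurgated error exponents in the PSD case. For $0/1$ kernels, the closest axiomatic result is Vrana's~\cite{vrana}. He identifies the graph functionals satisfying a related list of axioms with points of the asymptotic spectrum of graphs, and expresses them through type classes and high-probability sets of independent sources. Our finite uniqueness argument uses types in the same way. His axioms have infinitely many solutions. A PSD $0/1$ kernel is a partition kernel, so the content of Theorem~\ref{thm:unique} lies in intermediate similarities.

\paragraph*{Log-optimal investment.}
Lemma~\ref{lem:potential}(b) has the form of the optimality condition for a log-optimal portfolio. The idea of using that condition to obtain an equipartition theorem comes from Algoet and Cover~\cite{ac}.

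\subsection{Further Directions}

\paragraph*{Uniqueness beyond PSD kernels.}
We do not know whether $\Theta$ is the only admissible entropy on $\mathcal M$, although the pentagon shows that the axioms determine some values outside the PSD class. We also do not know whether the continuity assumption in Theorem~\ref{thm:unique}(iii) can be removed.

\paragraph*{Transport on infinite spaces.}
Theorem~\ref{thm:theta} makes inference monotone after every finite representation change by replacing $H_K$ with $\Theta_K$. It does not identify the channels that preserve concavity of $H_K$ itself, a question posed in~\cite{miller}. An extension of $\Theta$ to general measurable kernels remains to be developed.

\appendix

\section*{Proofs and Technical Lemmas}

\section{Existence of the potential}\label{app:potential}

We prove Lemma~\ref{lem:potential}. On the closed convex cone $\mathcal H_+=\{h\in\mathcal H:h\ge0\}$, consider
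\[
 \Lambda(h)=2\int\log h\,d\mu-\|h\|^2 .
\]
Since $h\le\|h\|$, this is bounded above. It is finite at $h=\tau$ because $H_K(\mu)<\infty$. Concavity of the logarithm and the parallelogram identity give
\[
 \Lambda\Bigl(\frac{h+h'}2\Bigr)\ge\frac{\Lambda(h)+\Lambda(h')}2+\frac{\|h-h'\|^2}4 .
\]
A maximizing sequence is therefore Cauchy. It converges in norm, hence uniformly, to some $g\in\mathcal H_+$. The logarithms are uniformly bounded above, so Fatou's lemma shows that $g$ is a maximizer. In particular $\log g$ is integrable and $g>0$ almost everywhere. Optimizing over multiples of $g$ gives $\|g\|=1$.

For $h\in\mathcal H_+$ and $t>0$, the inequality $\Lambda(g+th)\le\Lambda(g)$ reads
\[
 \frac1t\int\log(1+th/g)\,d\mu\le\langle g,h\rangle+\frac t2\|h\|^2 .
\]
Letting $t\downarrow0$ and using Fatou's lemma gives $\int(h/g)\,d\mu\le\langle g,h\rangle$. This proves (b).

For $R\ge1$, let $u_R=\min(1/g,R)$, and let $h_R=k_{u_R}\in\mathcal H_+$ be formed with the law $\mu$. By \eqref{eq:riesz} and the last inequality,
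\[
 Z_\mu(u_R)=\|h_R\|^2=\int h_Ru_R\,d\mu\le\int\frac{h_R}g\,d\mu\le\langle g,h_R\rangle=\int gu_R\,d\mu\le1 .
\]
Thus $S_K(\mu)\ge2\int\log u_R\,d\mu\uparrow-2\int\log g\,d\mu$. With \eqref{eq:weak}, this proves (a). Finally $\langle g,h_R\rangle\to1$, so $\|h_R-g\|^2\le2-2\langle g,h_R\rangle\to0$. Hence $h_R\to g$ pointwise, and monotone convergence gives (c). \qed

\section{Necessity of positive semidefiniteness}\label{app:psd}

We prove that (ii) implies (i) in Theorem~\ref{thm:psd}. Let $m=|\mathsf X|$.

\subsection{Identifying the functional}

For a probability vector $q$ with positive entries, the function $2\sum_xq_x\log u_x-Z_q(u)$ attains its maximum on the open orthant, because $Z_q(u)\ge\sum_xq_x^2u_x^2$. At a maximizer,
\[
 u_x\sum_{x'}K_{xx'}q_{x'}u_{x'}=1\quad\text{for all }x.
\]
So $\pi_{xx'}=K_{xx'}q_xq_{x'}u_xu_{x'}$ is a symmetric coupling of $q$ with itself, and $Z_q(u)=1$. Since $J_q$ is invariant under scaling, comparison with the other vectors normalized by $Z_q=1$ gives
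\[
 S_K(q)=2\sum_xq_x\log u_x .
\]
From $\pi_{xx}\le1$ we get $q_xu_x\le1$. Hence $u_x\ge1/m$ and $\pi_{xx}\ge q_x^2/m^2$. The substitution $w_x=q_xu_x$ in the definition of $S_K$ also gives
\begin{equation}\label{eq:w}
 S_K(q)=\sup_{w>0}\Bigl\{2\sum_xq_x\log\frac{w_x}{q_x}-\log w^\top Kw\Bigr\}.
\end{equation}
Thus $S_K-2H$ is convex and finite, and $S_K$ is continuous on the open simplex.

Fix $p$ in the open simplex. Let $q$ be the empirical law of a sequence of length $n$, with $q_x\ge p_x/2$ for all $x$. Let $A$ be the set of all sequences with this empirical law, and let $t_q$ be the constant typicality of the uniform law on $A$. Then
\begin{equation}\label{eq:typeidentity}
 \pi^{\otimes n}(A\times A)=e^{nS_K(q)}\,q^{\otimes n}(A)^2\,t_q .
\end{equation}
We use the standard estimate that $n$ independent draws from a law $\rho$ on $b$ symbols have a given feasible empirical law $\rho'$ with probability at least $(n+1)^{-b}e^{-nD_{\mathrm{KL}}(\rho'\|\rho)}$ \cite[Thm.~11.1.4]{ct}. It gives $q^{\otimes n}(A)\ge(n+1)^{-m}$.

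Round the off-diagonal entries of $\pi$ down to multiples of $1/n$, and increase the diagonal to restore the row sums. The result $\pi'$ is a feasible joint empirical law with both marginals $q$. Each diagonal entry increases by at most $m/n$, so
\[
 D_{\mathrm{KL}}(\pi'\|\pi)\le\sum_x\pi'_{xx}\log\Bigl(1+\frac m{n\pi_{xx}}\Bigr)=O(1/n),
\]
with a constant depending only on $p$ and $m$. Both probabilities in \eqref{eq:typeidentity} therefore lie between an inverse polynomial in $n$ and $1$. Hence $-\log t_q=nS_K(q)+O(\log n)$, uniformly over these $q$.

Under (ii), the argument for \eqref{eq:types} applies to independent draws from $p$. The empirical law $T$ tends to $p$ in probability, and all posterior entropies lie in $[0,n\log m]$. Continuity of $S_K$ now gives $F_K(p)=S_K(p)$.

\subsection{Concavity forces positive semidefiniteness}

By (A2) with binary observations, $S_K$ is concave on the open simplex. Fix $p$ there, let $u$ be the maximizer above for $p$, and put $g_x=1/u_x$ and $w^*_x=p_xu_x$. By \eqref{eq:w}, the smooth function $q\mapsto2\sum_xq_x\log(w^*_x/q_x)$ lies below $S_K$ and touches it at $p$. Concavity provides an affine function above $S_K$ that touches it at $p$. This must be the tangent of the smooth function, so
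\[
 S_K(q)\le2\sum_xq_x\log u_x\qquad\text{for all $q$ in the open simplex.}
\]
Given $w>0$, take $q_x=g_xw_x/(g\cdot w)$. Combining the last bound with \eqref{eq:w} gives $(g\cdot w)^2\le w^\top Kw$. The quadratic form of $K-gg^\top$ is thus nonnegative on the open orthant. It vanishes at the interior point $w^*$, since $g\cdot w^*=1=w^{*\top}Kw^*$. Its Hessian at this local minimum is PSD, so $K\succeq gg^\top\succeq0$. \qed

\section*{Additional Results}

\section{An ergodic source with no \texorpdfstring{$K$}{K}-entropy rate}\label{app:rate}

\begin{proposition}[Oscillation of $K$-entropy]
Let $K$ be the kernel on $\{0,1\}$ with $K(0,1)=a\in(0,1)$. There is a stationary ergodic binary process for which $n^{-1}H_{K_n}(X^n)$ does not converge.
\end{proposition}

\begin{proof}
Write $a=e^{-d}$, and let $(B_t)$ be independent Bernoulli variables with mean $p$. As $p\downarrow0$, we have $H_K(B_1)=pd+p(1-a)+O(p^2)$. Choose $p$ and $\eta>0$ so that $H_K(B_1)-3\eta d>pd$. Choose primes $\ell_1<\ell_2<\cdots$ growing fast enough that, with $N_k=\ell_k^2$,
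\[
 \sum_j\frac1{\ell_j}\le\eta,\qquad N_k\sum_{j>k}\frac1{\ell_j}\le a^{N_k}\quad\text{for all }k .
\]
Let $\phi_k$ be uniform on $\mathbb Z/N_k$, independently of each other and of $B$. Say that level $k$ erases time $t$ if $t+\phi_k\in\{1,\dots,\ell_k\}$ modulo $N_k$. Put $X_t=0$ if some level erases $t$, and $X_t=B_t$ otherwise. The periods are coprime, so adding $1$ on $\prod_k\mathbb Z/N_k$ is ergodic. Its product with a Bernoulli shift is ergodic, and $X$ is a factor of that product.

For $n=\ell_k$, the word $X^n$ is all zeros with probability at least $n^{-2}$. The typicality of a word $x$ is then at least $n^{-2}a^{\sum_ix_i}$, so
\[
 H_{K_n}(X^n)\le npd+2\log n .
\]

For $n=N_k$, the levels $j\le k$ erase at most $\sum_{j\le k}\ell_j\lceil n/N_j\rceil\le2\eta n$ of the first $n$ times. The higher levels erase one of them with probability at most $a^n$. Write $\tau_X$ and $\tau_B$ for the typicalities under the laws of $X^n$ and $B^n$. Since $\tau_B\ge a^n$,
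\[
 \tau_X\le e^{2\eta nd}\tau_B+a^n\le2e^{2\eta nd}\tau_B .
\]
Changing one symbol changes $\log\tau_B$ by at most $d$, and $X^n$ differs from $B^n$ in at most $\eta n$ positions on average. Therefore
\[
 H_{K_n}(X^n)\ge n\bigl(H_K(B_1)-3\eta d\bigr)-\log2 .
\]
The two subsequences of $n^{-1}H_{K_n}(X^n)$ are eventually separated by a fixed gap.
\end{proof}

\end{document}
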